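\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\R}{\mathcal{R}_Q}
\newcommand{\sign}{\operatorname{sign}}

\title{\bf A Short Proof of the Phase Transition and Minimax Adaptivity in the Posterior Drift Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data from a related population can improve a classifier even when the label probabilities of the two populations differ. For the posterior drift model with a smooth source and a smooth target, \citet{lls} found the minimax excess risk, its phase transition, and nearest neighbor classifiers that attain it. We give a short, self-contained proof. The neighbors of a test point are compared with a ball whose radius is set by the signal at that point. One estimate for their vote then yields both the non-adaptive and the adaptive upper bound, on both sides of the transition and for samples of any sizes. One piecewise constant construction yields all the lower bounds. We correct the output line of the adaptive algorithm and show that a correction is necessary. An additional covering argument settles the regime in which the earlier upper and lower bounds did not match.
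\end{abstract}

\noindent{\it Keywords:} Transfer Learning, Posterior Drift, Nearest Neighbors, Minimax Rate, Adaptation

\section{Introduction}

Labeled observations from the population of interest are often scarce, while those from a related population are plentiful. The theory of transfer learning asks how much the second sample is worth. In the posterior drift model, the covariates of the two populations have the same support, but the conditional laws of the label may differ. \citet{cw} introduced a relative signal exponent for this model and found the minimax rate when the target regression function is smooth. They attained it with a weighted $k$-nearest neighbor ($k$NN) classifier and, up to logarithms, with an adaptive one. Models in which the two Bayes classifiers may disagree were studied by \citet{rcs} and \citet{fgk}.

Our subject is the theorem of \citet{lls}, who let the source regression function be smooth as well. The rate then has two regimes, and an adaptive classifier with a shorter search is nearly optimal in both. The aim of this paper is to prove that result by one elementary argument. Hoeffding's inequality is the only concentration result that the argument quotes.

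\textbf{Terminologies and Notation:} We write $\|\cdot\|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms, $B(x,r)$ for a closed Euclidean ball, $\lambda$ for Lebesgue measure, and $z_+=\max(z,0)$. Positive constants $c,C$ may change from line to line. They depend only on the dimension, the number of samples, and the constants in the assumptions and tuning conditions. The relation $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$.

\subsection{Classification under posterior drift}

Let the source $P$ and the target $Q$ be laws on $[0,1]^d\times\{0,1\}$. Index the samples by $J=\{P,Q\}$ and put $m=|J|$. Sample $j$ consists of $n_j\ge0$ draws $(X_i^j,Y_i^j)$ from law $j$. All draws are independent, and $n=\sum_jn_j\ge2$. Let $\mu_j$ be the covariate distribution under law $j$, let $\eta_j(x)$ be the conditional probability of label $1$, and call $g_j=\eta_j-1/2$ the \emph{signal}. The Bayes classifier for the target is $f_Q^*=\ind(g_Q\ge0)$. The expected excess misclassification risk of a classifier $\widehat f$ is
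\begin{equation}\label{eq:risk}
\R(\widehat f)=2\int |g_Q(x)|\,\pr\{\widehat f(x)\ne f_Q^*(x)\}\,d\mu_Q(x).
\end{equation}

\subsection{Contributions}\label{sec:contrib}

Let $\beta_P,\beta_Q$ be the smoothness orders, $\alpha$ the noise exponent and $\gamma$ the relative signal exponent, all defined in Section~\ref{sec:theory}. Put
\begin{equation}\label{eq:beta}
\beta=\max\{\beta_Q,\ \beta_P/\gamma\}.
\end{equation}
The main result of \citet[Theorems 3 and 4]{lls} is that, for $\alpha\beta\le d$,
\[
\text{the minimax excess risk}\ \asymp\ \Big(n_P^{\frac{2\beta+d}{2\gamma\beta+d}}+n_Q\Big)^{-\frac{\beta(1+\alpha)}{2\beta+d}},
\]
and that their classifiers attain this rate, the adaptive one up to logarithms. The phase transition is the switch between the two terms in \eqref{eq:beta}.

Our first contribution is a short proof, which also covers their results for $n_Q=0$ and for multiple sources. The version of their paper available to us contains no proofs, so we compare with the established method for such results \citep{at,cd,cw}. There are three savings.

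\begin{enumerate}[label=(\roman*)]
\item The customary analysis confines the $k_j$ neighbors to a ball of mass about $k_j/n_j$ and then bounds the bias. Confinement fails with probability of order $e^{-ck_j}$. With two samples, one $k_j$ may stay bounded, so unbalanced samples need separate treatment. We use the ball of radius $c|g_Q(x)|^{1/\beta}$ instead. The resulting failure bound \eqref{eq:escape} works for every $k_j\ge1$. No bias term arises, and the two smoothness regimes differ only in the choice of one index.
\item We show that the vote for the correct label exceeds its variance proxy $\sigma^2$. By the Cauchy--Schwarz inequality, this also forces the adaptive rule to stop in time. The adaptive bound thus follows from the same lemma, without any estimate that is uniform in $x$.
\item The lower bound uses the uniform distribution on a periodic array of cubes and signals that are constant on each cube. It needs no bump functions and no separate region to hold the remaining mass. The same family serves both regimes.
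\end{enumerate}

Several ingredients are borrowed. Splitting the error at a fixed point into distant neighbors and atypical labels follows \citet{cd}. \citet{bdfm} analyze a one-sample stopping rule through a query-dependent neighborhood on which averaged signals keep their sign. Summation over levels of the signal follows \citet{at}. The lower bound is an instance of the method of \citet{assouad}, as used by \citet{at}, with Le Cam's affinity inequality.

Our second contribution concerns the case $\beta_P>\gamma\beta_Q$, $n_Q>0$. There the bounds of \citet{lls} match only under a two-sided signal condition; see their Table~1. We show that the one-sided condition suffices. The main proof does not depend on this extension.

A few of the original statements cannot hold literally. The points concerned are the output line of the adaptive algorithm, two misprints, and the range of constants in the lower bound. We identify and justify each amendment where it occurs.

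\section{The Weighted and Adaptive $k$NN Classifiers}\label{sec:alg}

Fix $x$ and order each sample by distance from $x$. Ties have probability zero under our assumptions. Let $Y^j_{(i)}$ be the $i$th label of sample $j$ in this order. Given weights $w_j>0$ and integers $0\le k_j\le n_j$, define
\[
S_j(k)=\sum_{i=1}^k\big(Y^j_{(i)}-\tfrac12\big),\qquad
V=\sum_{j\in J}w_jS_j(k_j),\qquad
\widehat f_{NN}(x)=\ind(V\ge0).
\]
The adaptive classifier takes neighbors from the samples in proportion to their sizes.

\medskip
\noindent\textbf{Algorithm 1.} Put $N=\max_jn_j$ and $T=\sqrt{(d+\log n)\log n}$.
\begin{enumerate}
\item For $k=1,\dots,N$, let $k_j(k)=\lfloor kn_j/N\rfloor$ and, with $0/0=0$,
\[
Z_j(k)=\frac{S_j(k_j(k))}{\sqrt{k_j(k)}},\qquad
r_k^{\pm}=\Big(\sum_{j\in J}\big(\pm Z_j(k)\big)_+^2\Big)^{1/2}.
\]
\item Let $\widehat k$ be the first $k$ with $\max(r_k^+,r_k^-)>T$, or $N$ if there is none.
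\item Output $\widehat f_{pa}(x)=\ind(r^+_{\widehat k}\ge r^-_{\widehat k})$.
\end{enumerate}

Steps 1 and 2 are exactly those of \citet{lls}. Step 3 follows the weighted vote with the largest signal-to-noise ratio, which is the principle of \citet{cw}. For two samples it equals $\ind\{Z_P(\widehat k)+Z_Q(\widehat k)\ge0\}$. The output line printed by \citet{lls} adds the sums $S_j$ in place of the $Z_j$; that is, it has factors $k_j$ where $\sqrt{k_j}$ is needed. The two outputs agree when there is one sample. For two samples, Appendix~\ref{app:counter} shows that the printed output violates the claimed bound.

\section{Asymptotic Theory}\label{sec:theory}

We first state the two-sample results and then give two extensions. All proofs are in the Appendix.

\subsection{Minimax Rate for the Excess Risk}

The assumptions are those of \citet{lls}.

\begin{assumption}[Strong density]\label{a:density}
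The measures $\mu_P,\mu_Q$ have the same support $\Omega\subset[0,1]^d$, on which their densities lie strictly between $c_\lambda>0$ and $1/c_\lambda$. Also, $\lambda(\Omega\cap B(x,r))\ge c_\lambda\lambda(B(x,r))$ for $x\in\Omega$ and $0<r<r_\lambda$.
\end{assumption}

\begin{assumption}[Smoothness]\label{a:holder}
For $j\in\{P,Q\}$ and $x,y\in\Omega$, $|g_j(x)-g_j(y)|\le C_\beta\|x-y\|^{\beta_j}$. The orders $\beta_P,\beta_Q\in[0,1]$ are not both zero.
\end{assumption}

\begin{assumption}[Noise]\label{a:margin}
For $0<t\le1/2$, $\mu_Q(|g_Q|<t)\le C_\alpha t^\alpha$, where $\alpha\ge0$.
\end{assumption}

\begin{assumption}[One-sided relative signal]\label{a:one}
On $\Omega$, $g_Pg_Q\ge0$ and $|g_P|\ge C_\gamma|g_Q|^\gamma$, where $\gamma,C_\gamma>0$.
\end{assumption}

\begin{assumption}[Two-sided relative signal]\label{a:two}
Assumption~\ref{a:one} holds with $C_\gamma<1$, and $|g_P|\le C_\gamma^{-1}|g_Q|^\gamma$ on $\Omega$.
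\end{assumption}

Let $\Pi$ be the class of pairs $(P,Q)$ satisfying Assumptions \ref{a:density}--\ref{a:one} with given constants, and let $\Pi'\subset\Pi$ be the subclass satisfying Assumption~\ref{a:two}. Put $\gamma_P=\gamma$ and $\gamma_Q=1$. With $\beta$ as in \eqref{eq:beta}, define
\begin{equation}\label{eq:delta}
\delta_L=\bigg[\sum_{j\in J}\Big(\frac{n_j}{L}\Big)^{\frac{2\beta+d}{2\gamma_j\beta+d}}\bigg]^{-\frac{\beta}{2\beta+d}},\qquad L>0.
\end{equation}

\begin{theorem}\label{thm:upper}
The following bounds hold uniformly over $\Pi'$. They hold uniformly over $\Pi$ if $\beta_P\le\gamma\beta_Q$ or $n_Q=0$.
\begin{enumerate}[label=(\alph*)]
\item If $w_j\asymp\delta_1^{\gamma_j}$ and $c\,n_j\delta_1^{d/\beta}-1\le k_j\le Cn_j\delta_1^{d/\beta}+1$ for all $j$, then $\R(\widehat f_{NN})\lesssim\delta_1^{1+\alpha}$.
\item With $L=\log^2n$, Algorithm 1 satisfies $\R(\widehat f_{pa})\lesssim\delta_L^{1+\alpha}$.
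\end{enumerate}
\end{theorem}

The condition in (a) is $k_j\asymp n_j\delta_1^{d/\beta}$ with rounding allowed in either direction. Substituting $\beta=\beta_P/\gamma$ and $\beta=\beta_Q$ gives the two cases of Theorem~3 of \citet{lls}, and $n_Q=0$ gives their Theorem~1. In their adaptive bound for $\beta_P>\gamma\beta_Q$, the second summand has $n_P$ for $n_Q$. This is a misprint, since for $n_Q=0$ and $\gamma>1$ the printed bound contradicts the next theorem.

\begin{theorem}\label{thm:lower}
Suppose that $\alpha\beta\le d$, and let $C_\beta>0$ and $C_\gamma\in(0,1)$ be arbitrary. There is a constant $C_0$, depending only on $d$, $C_\beta$ and the exponents, such that whenever $C_\alpha\ge C_0$, $c_\lambda\le(8\sqrt d)^{-d}$ and $r_\lambda\le1$,
\[
\inf_{\widehat f}\sup_{\Pi}\R(\widehat f)\ \ge\ \inf_{\widehat f}\sup_{\Pi'}\R(\widehat f)\ \gtrsim\ \delta_1^{1+\alpha}.
\]
The infima are over all classifiers based on the full data.
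\end{theorem}

This gives Theorems 2 and 4 of \citet{lls}, where the admissible constants are not specified. Restrictions of this kind are unavoidable. The classes are empty if $c_\lambda$ or $r_\lambda$ is too large. As for $C_\alpha$, note that $g_Q$ oscillates by at most $b=C_\beta\sqrt d$. If $2b\le1/2$ and $C_\alpha(2b)^\alpha<1$, then $|g_Q|\ge2b$ somewhere. Hence $g_Q$ has constant sign and $|g_Q|\ge b$, so a global majority vote has exponentially small excess risk.

\subsection{Extension to the One-Sided Signal Condition}

The two theorems leave a gap over $\Pi$ when $\beta_P>\gamma\beta_Q$ and $n_Q>0$. The same classifiers close it.

\begin{theorem}\label{thm:onesided}
Both bounds of Theorem~\ref{thm:upper} hold uniformly over $\Pi$, for all $\beta_P,\beta_Q,n_P,n_Q$.
\end{theorem}

Under the conditions of Theorem~\ref{thm:lower}, the classes $\Pi$ and $\Pi'$ therefore have the same minimax rate.

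\subsection{Extension to Multiple Sources}

Now let $J=\{1,\dots,m\}$ with $m$ fixed. Sample $j$ comes from a law $P_j$ such that $(P_j,Q)\in\Pi'$, with smoothness order $\beta_j$ and signal exponent $\gamma_j$. Call this class of tuples $\Pi'_m$, and put $\beta=\max\{\beta_Q,\beta_1/\gamma_1,\dots,\beta_m/\gamma_m\}$. The classifiers and $\delta_L$ are defined by the same formulas as before.

\begin{theorem}\label{thm:multi}
The bounds of Theorems \ref{thm:upper} and \ref{thm:lower} hold over $\Pi'_m$, under the same conditions on the tuning, the exponents and the constants. The upper bounds also hold if $\beta$ is replaced throughout by any smaller positive number.
\end{theorem}

Theorem 5 of \citet{lls} defines $\beta$ by a minimum, and its upper bounds follow from the last assertion. Its lower bound requires the maximum, because otherwise it contradicts the faster upper bound just stated. We also retain the condition $\alpha\beta\le d$ from their two-sample lower bound.

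\appendix
\section{Proofs}

Sections \ref{app:vote}--\ref{app:lower} are written for an arbitrary finite $J$, so they prove Theorem~\ref{thm:multi} together with Theorems \ref{thm:upper} and \ref{thm:lower}.

We use the inequality of \citet{hoeffding} in the following form. If $W$ is a sum of independent variables, each confined to an interval, and the squared lengths of these intervals add up to $\sigma^2$, then $\pr(W\le\E W-z)\le e^{-2z^2/\sigma^2}$ for $z\ge0$.

All calculations with rates go through the increasing function
\[
I(t)=\sum_{j\in J}n_jt^{2\gamma_j+d/\beta}.
\]
Definition \eqref{eq:delta} says that $\sum_j(n_j\delta_L^{2\gamma_j+d/\beta}/L)^{(2\beta+d)/(2\gamma_j\beta+d)}=1$. The largest term of this sum lies in $[1/m,1]$. Moreover, $I(bt)\ge b^{d/\beta}I(t)$ for $b\ge1$. Therefore
\begin{equation}\label{eq:scale}
I(\delta_L)\asymp L,\qquad\text{and}\qquad I(t)\asymp L\ \text{ implies }\ t\asymp\delta_L.
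\end{equation}

\subsection{The vote at a fixed point}\label{app:vote}

By \eqref{eq:risk}, only points $x\in\Omega$ with $g_Q(x)\ne0$ matter. For such a point write $t=|g_Q(x)|$ and $s=\sign g_Q(x)$. Both lemmas below are under the distributional hypotheses of Theorem~\ref{thm:upper} or Theorem~\ref{thm:multi}.

\begin{lemma}\label{lem:ball}
There is a constant $\rho>0$ such that $B_x=\Omega\cap B(x,\rho t^{1/\beta})$ satisfies, for every $j$ with $n_j>0$,
\[
\mu_j(B_x)\gtrsim t^{d/\beta}\qquad\text{and}\qquad sg_j\gtrsim t^{\gamma_j}\ \text{ on }B_x.
\]
\end{lemma}

\begin{proof}
For $\rho<r_\lambda$, the first claim follows from Assumption~\ref{a:density}. Choose $\ell\in J\cup\{Q\}$ with $\beta_\ell\ge\gamma_\ell\beta$, taking $\ell=Q$ if possible. We have $sg_\ell(x)\gtrsim t^{\gamma_\ell}$, and on $B_x$ the function $g_\ell$ differs from $g_\ell(x)$ by at most $C_\beta\rho^{\beta_\ell}t^{\gamma_\ell}$. For small $\rho$, therefore, $sg_\ell\gtrsim t^{\gamma_\ell}$ on $B_x$. This finishes the proof if $\ell$ is the only nonempty sample. Otherwise, either $\ell=Q$ or Assumption~\ref{a:two} is available, and in both cases $sg_Q\gtrsim t$ on $B_x$. Assumption~\ref{a:one} then gives the claim for every $j$.
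\end{proof}

Given the integers $k_j$, let $E_x$ be the event that, for every $j$, the $k_j$ nearest neighbors of $x$ in sample $j$ lie in $B_x$. This event depends only on the covariates. Put
\[
\sigma^2=\sum_jw_j^2k_j,\qquad G_x=E_x\cap\{sV>\sigma^2\}.
\]

\begin{lemma}\label{lem:vote}
Let $0<\delta\le1$. If $w_j\asymp\delta^{\gamma_j}$ and $k_j\lesssim n_j\delta^{d/\beta}$ for all $j$, and $\sigma^2\gtrsim1$, then
\[
\int|g_Q(x)|\,\pr(G_x^c)\,d\mu_Q(x)\lesssim\delta^{1+\alpha}.
\]
\end{lemma}

\begin{proof}
Put $u=u(x)=|g_Q(x)|/\delta$ and $\kappa=\min\{d/\beta,\min_j\gamma_j\}$. We claim that
\begin{equation}\label{eq:point}
\pr(G_x^c)\le Ce^{-cu^\kappa}.
\end{equation}
We may assume that $u\ge1$.

If $k_j\ge1$, the number $W_j$ of points of sample $j$ in $B_x$ is binomial, and Lemma~\ref{lem:ball} gives $\E W_j\gtrsim k_ju^{d/\beta}$. By Markov's inequality,
\[
\pr(W_j<k_j)\le2^{k_j}\,\E\,2^{-W_j}\le2^{k_j}e^{-\E W_j/2}\le\big(2e^{-cu^{d/\beta}}\big)^{k_j}.
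\]
Since $\min(1,z^k)\le z$ for $z\ge0$ and $k\ge1$, it follows that
\begin{equation}\label{eq:escape}
\pr(E_x^c)\le2m\,e^{-cu^{d/\beta}}.
\end{equation}

Now condition on the collection $\mathcal X$ of all covariates. The labels are independent, so Hoeffding's inequality and $\sigma^2\gtrsim1$ show that, for any real $v$,
\begin{equation}\label{eq:hoeff}
\E(sV\mid\mathcal X)\ge v\sigma^2\quad\Longrightarrow\quad
\pr(sV\le\sigma^2\mid\mathcal X)\le e^{-2\sigma^2(v-1)_+^2}\le Ce^{-v}.
\end{equation}
On $E_x$, Lemma~\ref{lem:ball} gives $\E(sV\mid\mathcal X)\gtrsim\sum_jw_jk_j(u\delta)^{\gamma_j}\gtrsim u^\kappa\sigma^2$. This proves \eqref{eq:point}.

After enlarging its constant, Assumption~\ref{a:margin} holds for all $t>0$. Hence $\mu_Q(u<l)\lesssim(l\delta)^\alpha$ for all $l>0$. Splitting the integral according to $l-1\le u<l$ bounds it by
\[
C\sum_{l=1}^\infty(l\delta)^{1+\alpha}e^{-c(l-1)^\kappa}\lesssim\delta^{1+\alpha}.\qedhere
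\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

(a) Take $\delta=\delta_1$, which tends to zero as $n\to\infty$. Since $\R\le1$, we may assume that $n$ is large. To allow for rounding, set aside the farthest selected neighbor in each sample with $k_j\ge1$. By \eqref{eq:scale}, the remaining vote has $\sigma^2\ge cI(\delta)-2\sum_jw_j^2\gtrsim1$, so Lemma~\ref{lem:vote} applies to it. The neighbors set aside change the vote by at most $\sum_jw_j/2<\sigma^2$. Thus $\widehat f_{NN}(x)=f_Q^*(x)$ on $G_x$, and \eqref{eq:risk} gives the bound.

\medskip\noindent
(b) Define $\delta$ by $I(\delta)=T^2+2m$. By \eqref{eq:scale}, $\delta\asymp\delta_L$ for $L=\log^2n$. Since $\R\le1$, we may assume that $\delta\le1$. Take
\[
k^*=\lfloor N\delta^{d/\beta}\rfloor,\qquad k_j=\lfloor k^*n_j/N\rfloor,\qquad w_j=\delta^{\gamma_j}.
\]
Then $n_j\delta^{d/\beta}-2\le k_j\le n_j\delta^{d/\beta}$, so $\sigma^2\ge I(\delta)-2m=T^2$. In particular $1\le k^*\le N$, and Lemma~\ref{lem:vote} applies. On $G_x$, the Cauchy--Schwarz inequality gives
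\[
\sigma^2<sV=\sum_jw_j\sqrt{k_j}\;sZ_j(k^*)\le\sigma\,r^{s}_{k^*}.
\]
Hence $r^s_{k^*}>T$, and the algorithm stops by crossing the threshold at some $\widehat k\le k^*$. A wrong output then requires $r^{-s}_{\widehat k}>T$, which implies
\[
sS_j(i)<-T\sqrt{i/m}\qquad\text{for some $j$ and some }1\le i\le k_j.
\]
On $E_x$, each of these at most $n$ sums $sS_j(i)$ has nonnegative mean given $\mathcal X$. Hoeffding's inequality and Lemma~\ref{lem:vote} yield
\[
\R(\widehat f_{pa})\lesssim\delta^{1+\alpha}+ne^{-2T^2/m}.
\]
The last term decays faster than any power of $n$, because $T\ge\log n$. On the other hand, $\delta^{d/\beta}\ge I(\delta)/n\ge1/n$. So the last term is at most $C\delta^{1+\alpha}$.\qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\emph{Construction.} Let $t_0\in(0,1)$ solve $I(t_0)=1/8$, and set
\[
M=\lceil t_0^{-1/\beta}\rceil,\qquad h=1/M,\qquad q=\alpha\beta/d\in[0,1],\qquad K=\lfloor h^{q-1}\rfloor.
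\]
Then $I(h^\beta)\le1/8$, and $h^\beta\asymp\delta_1$ by \eqref{eq:scale}. Also $1\le K\le M$ and $h^q/2\le Kh\le h^q$.

For $v\in\{1,\dots,M\}^d$, let $\Omega_v=hv-[0,h/2]^d$. Let every marginal be uniform on $\Omega=\bigcup_v\Omega_v$, so that the density is $2^d$ and each cell $\Omega_v$ has mass $h^d$. Given signs $\varepsilon_v=\pm1$ for $|v|_\infty\le K$, define on $\Omega_v$
\[
\phi=\begin{cases}\varepsilon_vh,&|v|_\infty\le K,\\ (|v|_\infty-K)h,&|v|_\infty>K,\end{cases}
\qquad\quad
g_j=\sign(\phi)\,\big(a|\phi|^\beta\big)^{\gamma_j}\quad(j\in J\cup\{Q\}).
\]
The constant $a\in(0,1)$ is chosen below. Note that $h\le|\phi|\le1$.

\medskip\noindent
\emph{The assumptions.} Assumption~\ref{a:two} holds because the signals have the same sign and $|g_j|=|g_Q|^{\gamma_j}$.

For Assumption~\ref{a:density}, let $x\in\Omega$, $r\le1$ and $b=r/\sqrt d$. If $b<h$, then $x$ lies in a cube of side $b/2$ inside its own cell. If $b\ge h$, then $x$ lies in a cube of side $h\lfloor b/h\rfloor$ contained in $[0,1]^d$ with vertices in $h\mathbb Z^d$. In both cases the cube has side in $[b/2,b]$, lies in $B(x,r)$, and has at least the fraction $2^{-d}$ of its volume in $\Omega$. Thus $\lambda(\Omega\cap B(x,r))\ge(b/4)^d\ge(8\sqrt d)^{-d}\lambda(B(x,r))$.

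For Assumption~\ref{a:holder}, observe that $\phi$ is within $h$ of $(|v|_\infty-K)_+h$ on $\Omega_v$. If $x\in\Omega_v$ and $y\in\Omega_{v'}$ with $v\ne v'$, then
\[
|\phi(x)-\phi(y)|\le3h|v-v'|_\infty\le6\|x-y\|.
\]
On $[-1,1]$, the map $z\mapsto\sign(z)|z|^p$ is H\"older of every order in $[0,\min(p,1)]$. The definition of $\beta$ gives $\beta_j\le\min(\gamma_j\beta,1)$. Hence a small $a$, depending only on $C_\beta$ and the exponents, ensures both Assumption~\ref{a:holder} and $|g_j|\le1/2$.

For Assumption~\ref{a:margin}, we check that $\mu_Q(|\phi|<r)\le2^dr^{\alpha\beta}$ for all $r>0$. This is trivial if $r\le h$ or $r>1$. Otherwise only cells with $|v|_\infty\le K+r/h$ contribute, and their mass is at most $(Kh+r)^d\le(2r^q)^d$. Taking $r=(t/a)^{1/\beta}$ gives the assumption whenever $C_\alpha\ge C_0:=2^da^{-\alpha}$.

\medskip\noindent
\emph{The risk.} Choose the signs independently and uniformly. Fix $v$ with $|v|_\infty\le K$ and all signs except $\varepsilon_v$. Let $p_+$ and $p_-$ be the two possible densities of the full data. The affinity $\int\sqrt{p_+p_-}$ factorizes over the observations, so
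\[
\int\sqrt{p_+p_-}=\prod_{j\in J}\Big(1-h^d+h^d\sqrt{1-4(ah^\beta)^{2\gamma_j}}\Big)^{n_j}\ge1-4I(h^\beta)\ge\frac12.
\]
Here we used $\sqrt{1-z}\ge1-z$ and $\prod_i(1-z_i)\ge1-\sum_iz_i$ for numbers in $[0,1]$. By the Cauchy--Schwarz inequality, $(\int\sqrt{p_+p_-})^2\le2\int\min(p_+,p_-)$. Every guess of $\varepsilon_v$ is therefore wrong with probability at least $\frac12\int\min(p_+,p_-)\ge1/16$. For $x\in\Omega_v$, predicting $f_Q^*(x)$ amounts to guessing $\varepsilon_v$. By \eqref{eq:risk}, the excess risk of any classifier, averaged over the signs, is at least
\[
2\cdot ah^\beta\cdot(Kh)^d/16\ \gtrsim\ h^{\beta(1+\alpha)}\ \asymp\ \delta_1^{1+\alpha}.
\]
This completes the proofs of Theorems \ref{thm:upper}, \ref{thm:lower} and \ref{thm:multi}.\qed

\subsection{Proof of Theorem \ref{thm:onesided}}

Let $(P,Q)\in\Pi$ and $\beta=\beta_P/\gamma>\beta_Q$. The proof of Lemma~\ref{lem:ball} still gives the mass bounds and $sg_P\gtrsim t^\gamma$ on $B_x$. Hence $sg_Q\ge0$ on $B_x$. Section~\ref{app:upper} used only these signs and Lemma~\ref{lem:vote}, so it suffices to recover that lemma.

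The bound \eqref{eq:escape} is unaffected. If $w_P^2k_P\ge\sigma^2/2$, the source sample alone gives $\E(sV\mid\mathcal X)\gtrsim u^\kappa\sigma^2$ on $E_x$ for $u\ge1$, and the proof goes through. Assume then that $w_Q^2k\ge\sigma^2/2$, where $k=k_Q$.

Let $X_1,\dots,X_{n_Q}$ be the target covariates, and let $X_0\sim\mu_Q$ be an independent test point. Put $u_i=|g_Q(X_i)|/\delta$. Let $D_i$ be the smallest closed ball centered at $X_i$ that contains $k+1$ of these $n_Q+1$ points, and let $U_i$ be the average of $u$ over those $k+1$ points. On $E_{X_0}$, the vote at $X_0$ satisfies
\[
\E(sV\mid\mathcal X,X_0)\ge w_Q\delta(k+1)U_0-w_Q|g_Q(X_0)|\ge(cU_0-C)\sigma^2,
\]
since $w_Q\asymp\delta\le1\lesssim\sigma^2$. By \eqref{eq:hoeff}, it remains to show that $\E(u_0e^{-cU_0})\lesssim\delta^\alpha$. We combine the covering argument of \citet{besicovitch} with exchangeability, used as in \citet{stone}.

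Fix $l\ge1$. Go through the balls $D_i$ with $U_i<l$ in order of decreasing radius, and keep a ball if its center lies in no ball already kept. The kept balls cover every $X_i$ with $U_i<l$. The centers of two kept balls are farther apart than either radius, so they subtend an angle greater than $60^\circ$ at any common point of the two balls. The unit vectors from a point toward the centers of the kept balls containing it are thus more than distance $1$ apart. Comparing volumes shows that each point lies in at most $3^d$ kept balls.

In a kept ball, at least half of the $k+1$ points have $u<2l$. The sum of $u$ over the ball is less than $l(k+1)$, hence at most $2l$ times the number of such points. Summing over the kept balls gives
\[
\sum_{i=0}^{n_Q}u_i\,\ind(U_i<l)\le2l\cdot3^d\sum_{i=0}^{n_Q}\ind(u_i<2l).
\]
By exchangeability and Assumption~\ref{a:margin}, $\E\{u_0\ind(U_0<l)\}\lesssim l^{1+\alpha}\delta^\alpha$. Therefore $\E(u_0e^{-cU_0})\lesssim\delta^\alpha\sum_{l\ge1}l^{1+\alpha}e^{-c(l-1)}\lesssim\delta^\alpha$.\qed

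\subsection{Why the printed output rule must be corrected}\label{app:counter}

Replace Step 3 of Algorithm 1 by $\ind\{S_P(k_P(\widehat k))+S_Q(k_Q(\widehat k))\ge0\}$. Take $d=1$, $\gamma=2$, $\alpha=0$, $\beta_P=1$, any $\beta_Q\in[0,1]$, and uniform marginals on $[0,1]$. For integers $\nu\to\infty$, let
\[
g_Q\equiv\nu^{-1},\qquad g_P\equiv\nu^{-2},\qquad n_Q=\nu^5,\qquad n_P=\nu^6.
\]
These pairs belong to one fixed class $\Pi'$. Since $\beta\ge1/2$, the bound of Theorem~\ref{thm:upper}(b) is at most $C(n_Q/\log^2n)^{-1/4}=o(1/\nu)$.

Put $H=T^2\nu^3$. Uniformly for $k\le2H$, we have $\E Z_Q(k)=T\sqrt{k/H}+o(1)$ and $\E Z_P(k)=o(1)$. By Hoeffding's inequality and a union bound, with probability tending to one every $Z_j(k)$ is within $T/8$ of its mean. On that event, for large $\nu$,
\[
H/4<\widehat k\le2H\qquad\text{and}\qquad S_Q(k_Q(\widehat k))\le2T\sqrt{2H/\nu}=o(\sqrt H).
\]

The random walk $S_P$ has total drift at most $2H/\nu^2=o(\sqrt H)$ up to time $2H$. By the central limit theorem, $S_P(\lfloor H/4\rfloor)\le-3\sqrt H$ with probability bounded away from zero. The later steps up to time $2H$ are independent of this event and have total variance at most $H/2$. By Kolmogorov's maximal inequality, their centered partial sums all stay within $\sqrt H$ of zero with probability at least $1/2$. When both events occur, $S_P(k)\le-\sqrt H$ for all $H/4<k\le2H$.

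The printed rule thus outputs the wrong label $0$ with probability bounded away from zero. By \eqref{eq:risk} its excess risk is at least $c/\nu$, which exceeds the claimed bound.

\end{document}
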